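\documentclass[reqno,letterpaper]{amsart}

\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asm}{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Delay-tolerant Bregman Proximal Gradient without Epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a sum of convex functions is spread over several machines, a
first-order method that never waits has to work with outdated gradients.
Chraibi, Iutzeler, Malick, and Rogozin proved that an asynchronous Bregman
proximal-gradient method nevertheless converges to the minimizer, assumed
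unique, with no bound on the delays and no Lipschitz continuity of the
gradients. Their proof lifts the method to a product space and follows the
error through a sequence of epochs. In this note, we give a short proof that
needs neither construction: we derive one inequality from textbook convex
analysis and take its upper limit. The same lines cover the stepsize $1/L$
and require less of the Bregman divergence.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context: unbounded delays in Bregman geometry}

Suppose that $M$ workers and a central machine cooperate to solve
\begin{equation}\label{eq:pb}\tag{$\mathcal{P}$}
  \min_{x\in\X}\; F(x):=\frac1M\sum_{i=1}^M f_i(x)+g(x),
\end{equation}
where all functions are convex and only worker $i$ has access to $f_i$. In
the totally asynchronous regime of \cite[Chap.~6]{BT}, every worker keeps
answering, but nothing bounds the age of the information it returns. For
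Lipschitz gradients, the proximal-gradient method of \cite{MIMA,MIM}
converges in this regime with a stepsize that ignores the delays.

Chraibi, Iutzeler, Malick, and Rogozin \cite{CIMR} carried this method over
to functions that are only $L$-smooth relative to a Legendre function $h$,
in the sense of \cite{BBT}. Their main result \cite[Th.~1]{CIMR} states that
if \eqref{eq:pb} has a unique solution $x^\star$, then the iterates $x^k$
converge to it for every stepsize $\gamma\in(0,1/L)$.

Their proof, the only one we know of, has two stages. First, a step of the
method is rewritten on $\X^M$ with a consensus constraint, so that
\cite[Lem.~2 and~5]{BBT} provide its existence and an estimate of the
Bregman divergence $D_h(x^\star,x^k)$. Second, following
\cite[Th.~3.4]{MIM}, time is cut into epochs. An induction inside each epoch
shows that the largest divergence does not increase from one epoch to the
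next; a worst iterate is then selected in each epoch, and a convergent
subsequence of these iterates is extracted.

\subsection{A direct proof of convergence}

Our main observation is that the monotonicity for which the epochs are built
is not needed. It is enough to consider the number
$\ell=\limsup_k D_h(x^\star,x^k)$, since delaying a sequence cannot increase
its upper limit. Each step gains the optimality gap over an average of
delayed divergences, so this gap must vanish along any subsequence that
realizes $\ell$. Such a subsequence tends to $x^\star$, whence $\ell=0$.
We also dispense with the product space and with the two lemmas of
\cite{BBT}: a two-sided bound on the function minimized by the central
machine gives both the existence of the step and its estimate.

The tools are known ones. The estimate is that of \cite[Lem.~2]{CIMR},
without a term that is not used there either. We obtain it by the usual
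majorization-minimization reasoning (see \cite[Lem.~2.3]{Mairal} for the
Euclidean case) and the three-point inequality of \cite{CT}, which we prove
again. Absorbing $f_i$ into the divergence, as in \eqref{eq:Q} below, comes
from \cite[Th.~1]{ZLS} for one function and \cite[Lem.~3.1]{LTAP} for a sum.
The idea of testing optimality at the worst iterates is that of
\cite{MIM,CIMR}. Finally, taking upper limits is a classical device for
delayed inequalities. It applies at once when there is a contraction factor
below one, which is the situation of \cite[Lem.~3.2]{FJ}; here the factor is
exactly one, and the optimality gap takes over its role.

Section~\ref{sec:recalls} lists the facts from convex analysis that we use,
and Section~\ref{sec:algo} describes the method. The proof is in
Section~\ref{sec:analysis}.

\section{Notation and recalls on convexity and Bregman geometry}
\label{sec:recalls}

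Throughout, $\X\subset\R^n$ is a closed convex set whose interior $U$ is
non-empty, and functions on $\X$, including $F$, are extended by $+\infty$
outside $\X$. For $\varphi\colon\X\to\R$ differentiable on $U$, we write
\[
  D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle
  \qquad(x\in\X,\ y\in U).
\]

\begin{asm}[Geometry]\label{asm:h}
The function $h$ is convex and lower semi-continuous (lsc), with domain
$\X$. It is of Legendre type: it is differentiable and strictly convex on
$U$, and $\|\nabla h\|$ tends to infinity along any sequence of $U$
converging to a boundary point of $\X$.
\end{asm}

The only outside results that we invoke are the following three, from
\cite{Rock}.
\begin{itemize}
\item[(R1)] If a proper lsc convex function $\varphi$ on $\R^n$ has a unique
minimizer $x^\star$, then its sublevel sets are bounded
\cite[Cor.~8.7.1]{Rock}. Consequently, $\varphi(z^k)\to\varphi(x^\star)$
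implies $z^k\to x^\star$: the sequence is bounded, and its cluster points
are minimizers by lower semi-continuity.
\item[(R2)] If $\varphi,\psi$ are proper and convex and $\dom\psi$ meets
$\interior\dom\varphi$, then
$\partial(\varphi+\psi)=\partial\varphi+\partial\psi$
\cite[Th.~23.8]{Rock}.\footnote{The theorem asks that the relative interiors
of the domains meet. They do, since an open set that meets $\dom\psi$ also
meets its relative interior.}
\item[(R3)] Under Assumption~\ref{asm:h}, $\partial h(x)$ is
$\{\nabla h(x)\}$ for $x\in U$ and is empty for $x\notin U$
\cite[Th.~26.1]{Rock}.
\end{itemize}

\section{The asynchronous Bregman method}\label{sec:algo}

\subsection{Assumptions}

We number the assumptions as in \cite{CIMR}, and include in the second one
the uniqueness required by \cite[Th.~1]{CIMR}.

\begin{asm}[Problem]\label{asm:pb}
The regularizer $g$ is proper, lsc, and convex, and its domain meets $U$.
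Problem \eqref{eq:pb} has exactly one solution $x^\star$.
\end{asm}

\begin{asm}[Local functions]\label{asm:f}
Each $f_i\colon\X\to\R$ is lsc, convex, and differentiable on $U$. There is
$L>0$ such that each $Lh-f_i$ is convex on $U$.
\end{asm}

Relative smoothness enters through the descent inequality of \cite{BBT}:
\begin{equation}\label{eq:rel}
  0\le D_{f_i}(x,y)\le L\,D_h(x,y)\qquad(x\in\X,\ y\in U).
\end{equation}
For $x\in U$, these are the gradient inequalities of the convex functions
$f_i$ and $Lh-f_i$. For $x$ on the boundary, write them at $x+t(y-x)\in U$
and let $t\downarrow0$; the values of $f_i$ and $h$ tend to $f_i(x)$ and
$h(x)$, by convexity and lower semi-continuity.

\subsection{Algorithm and delays}

In \cite[Alg.~1]{CIMR}, a worker $i$ that is given a point $y_i$ computes
$\gamma\nabla f_i(y_i)-\nabla h(y_i)$. The central machine maintains the
average of the latest such vectors, one per worker. Whenever an answer
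arrives, it updates this average and returns to the sender the new iterate
\begin{equation}\label{eq:T}
  T(y_1,\dots,y_M):=\argmin_{x\in\X}\Big\{h(x)+\gamma g(x)
  +\frac1M\sum_{i=1}^M
  \big\langle\gamma\nabla f_i(y_i)-\nabla h(y_i),\,x\big\rangle\Big\}.
\end{equation}
Let $x^k$ be the iterate produced at the $k$-th exchange. The vector of
worker $i$ in use at that time was computed at an earlier iterate, whose
index we call $\tau_i(k)$; it is written $k-D_i^k$ in \cite{CIMR}. Thus,
after some starting points $x^0,\dots,x^K\in U$, the method reads
\begin{equation}\label{eq:algo}
  x^k=T\big(x^{\tau_1(k)},\dots,x^{\tau_M(k)}\big),
  \qquad 0\le\tau_i(k)<k,\qquad k>K.
\end{equation}
We allow arbitrary starting points, so that the initialization of the
average plays no role.\footnote{If all the vectors are initialized at
$x^0\in U$, take $K=0$. Otherwise, take for $K$ a time by which every worker
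has answered twice. The iterates generated until then minimize $h+\gamma g$
plus a linear function, so they lie in $U$ by (R2) and (R3).}

\section{Analysis of the algorithm}\label{sec:analysis}

We first study a single step, where delays do not appear, and then pass to
the limit.

\subsection{One step: existence and estimate}

\begin{lemma}[One step]\label{lem:step}
Under Assumptions~\ref{asm:h}--\ref{asm:f}, let $0<\gamma\le1/L$ and
$y_1,\dots,y_M\in U$. The minimum in \eqref{eq:T} is attained at a single
point $z$. This point lies in $U$ and satisfies
\begin{equation}\label{eq:step}
  D_h(x^\star,z)+\gamma\big(F(z)-F(x^\star)\big)
  \le\frac1M\sum_{i=1}^M D_h(x^\star,y_i).
\end{equation}
\end{lemma}

\begin{proof}
Define on $\X$
\begin{equation}\label{eq:Q}
  Q(x):=\gamma F(x)
  +\frac1M\sum_{i=1}^M\big(D_h(x,y_i)-\gamma D_{f_i}(x,y_i)\big).
\end{equation}
The terms $f_i(x)$ cancel, so $Q$ is the objective of \eqref{eq:T} up to an
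additive constant. In particular $Q=h+G$, where $G$ is $\gamma g$ plus an
affine function. By \eqref{eq:rel} and $\gamma L\le1$,
\begin{equation}\label{eq:sandwich}
  \gamma F\;\le\;Q\;\le\;\gamma F+\frac1M\sum_{i=1}^M D_h(\cdot,y_i)
  \qquad\text{on }\X.
\end{equation}
By the left inequality and (R1), the proper lsc function $Q$ has bounded
sublevel sets, and hence a minimizer. Any minimizer $z$ satisfies
$0\in\partial h(z)+\partial G(z)$ by (R2), so (R3) gives $z\in U$ and
$-\nabla h(z)\in\partial G(z)$. As $h$ is strictly convex on $U$, the
minimizer is unique. Adding $h(x^\star)$ to both sides of the subgradient
inequality $G(z)-\langle\nabla h(z),x^\star-z\rangle\le G(x^\star)$ yields
\[
  Q(z)+D_h(x^\star,z)\le Q(x^\star).
\]
Bounding $Q(z)$ from below and $Q(x^\star)$ from above with
\eqref{eq:sandwich} gives \eqref{eq:step}.
\end{proof}

By induction, \eqref{eq:algo} therefore defines a sequence in $U$.

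\subsection{Convergence result}

Two more hypotheses are needed. Each follows from the assumption with the
same number in \cite{CIMR}.

\begin{asm}[Continuity at the solution]\label{asm:cont}
If $z^k\in U$ and $z^k\to x^\star$, then $D_h(x^\star,z^k)\to0$.
\end{asm}

In \cite{CIMR}, this implication, its converse, and the boundedness of the
sublevel sets of $D_h(x,\cdot)$ are all assumed, at every point $x\in\X$.

\begin{asm}[Total asynchrony]\label{asm:delay}
For every $i$, $\tau_i(k)\to\infty$ as $k\to\infty$.
\end{asm}

In \cite{CIMR}, every answer is assumed to take a finite time, so each
worker exchanges infinitely often. Once worker $i$ has exchanged twice after
a time $N$, the index $\tau_i(k)$ stays above $N$, which gives
Assumption~\ref{asm:delay}. The next statement thus contains
\cite[Th.~1]{CIMR}.

\begin{theorem}[Convergence]\label{th:conv}
Under Assumptions~\ref{asm:h}--\ref{asm:delay}, for any $0<\gamma\le1/L$,
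the iterates \eqref{eq:algo} satisfy $x^k\to x^\star$,
$F(x^k)\to F(x^\star)$, and $D_h(x^\star,x^k)\to0$.
\end{theorem}

\begin{proof}
Set $a_k=D_h(x^\star,x^k)\ge0$ and $e_k=\gamma(F(x^k)-F(x^\star))\ge0$.
Lemma~\ref{lem:step} gives
\[
  a_k+e_k\le\frac1M\sum_{i=1}^M a_{\tau_i(k)}\qquad(k>K).
\]
Since $\tau_i(k)<k$, induction shows that $a_k\le\max(a_0,\dots,a_K)$, so
$\ell:=\limsup_k a_k$ is finite. Since $\tau_i(k)\to\infty$, we have
$\limsup_k a_{\tau_i(k)}\le\ell$ for each $i$, and thus
\begin{equation}\label{eq:limsup}
  \limsup_{k\to\infty}\,(a_k+e_k)\le\ell.
\end{equation}
Take a subsequence along which $a_k\to\ell$. Along it, $e_k\to0$ by
\eqref{eq:limsup}, hence $x^k\to x^\star$ by (R1), hence $a_k\to0$ by
Assumption~\ref{asm:cont}. So $\ell=0$. Now \eqref{eq:limsup} says that
$a_k$ and $e_k$ tend to $0$ along the whole sequence, and (R1) gives
$x^k\to x^\star$.
\end{proof}

\section{Conclusions, perspectives}

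The convergence theorem of \cite{CIMR} comes down to the two-sided bound
\eqref{eq:sandwich} and the upper limit \eqref{eq:limsup}. The proof uses
nothing about the communications except $\tau_i(k)<k$ and
$\tau_i(k)\to\infty$, so it also allows simultaneous answers and answers
that arrive out of order. Like the original, it assumes a unique minimizer
and gives no rate. Epochs remain a natural clock for rates, as in
\cite{MIM}, but convergence itself does not require them.

\noindent{\footnotesize Where an arXiv identifier is given, statement
numbers refer to the arXiv version.}

\end{document}
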